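\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\app}{\mathbf{app}}
\newcommand{\refl}{\mathbf{refl}}
\newcommand{\idrec}{\mathbf{idrec}}
\newcommand{\idconv}{\mathbf{idconv}}
\newcommand{\betaconv}{\mathbf{betaconv}}
\newcommand{\Type}{\mathrm{Type}}
\newcommand{\Ctxt}{\mathrm{Ctxt}}
\newcommand{\ty}{\mathrm{ty}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\spl}{\mathrm{split}}
\newcommand{\vtag}{\mathsf{tag}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\bb}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

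\title{The cost of omitting annotations in objective type theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van den Berg and den Besten showed that fully annotated judgements of objective type theory can be checked in quadratic time. For the theory with $\Pi$-types, identity types and one base type, we determine what happens when type annotations are left for the checker to reconstruct. If only the domains of abstractions and the motives of identity elimination are kept, quadratic time still suffices, although the input can be doubly exponentially shorter. Omitting just the motives makes the problem NP-complete, keeping just the domains makes it NEXPTIME-complete, and keeping just the motives, or nothing, makes it undecidable.
\end{abstract}

\section{Introduction}

Every written proof leaves some work to its reader. In Martin-L\"of type theory this work is of two kinds: one has to compute, in order to see that two types are definitionally equal, and one has to fill in the types which the writer considered obvious. If a proof is to be something that can be recognised with reasonable effort, both tasks have to be kept under control.

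The \emph{objective type theory} of van den Berg and den Besten \cite{BB}, which develops an idea of Geuvers and Wiedijk \cite{GW}, is designed to remove the first task. It has no definitional equality, and each computation step is recorded by an element of an identity type. They prove that judgements $\Gamma\vdash a\in\sigma$ can then be checked in quadratic time. But their syntax removes the second task as well. An application is written $\app(A,[x]B,f,a)$, and each use of an equality carries its \emph{motive}, the family of types in which the elimination takes place. Since every conversion is now such a use, there are a great many motives, and \cite{BB} closes by noting that the length of proof terms will have to be managed.

The obvious way to shorten the terms is to drop annotations. One might hope that this is harmless in a theory where types are only ever compared letter by letter. In this paper we find out how much of that hope is justified.

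We distinguish the motives, the \emph{domains} of abstractions, and the remaining type annotations, which we call \emph{auxiliary}. In \emph{full style} domains and auxiliary annotations are both written, in \emph{Church style} only the domains are, and in \emph{Curry style} neither is. In each style the motives may be kept or erased. Arguments which are terms, such as the endpoints of a path, are always kept. Type checking is the problem of deciding whether the missing annotations can be filled in so as to give a derivable judgement.

\begin{theorem}\label{main}
For objective type theory with $\Pi$-types, identity types and one base type $o$, type checking an input of size $n$ has the following complexity.
\begin{center}\upshape
\begin{tabular}{l|ll}
 & motives kept & motives erased\\ \hline
full style & time $O(n^2)$, by \cite{BB} & NP-complete\\
Church style & time $O(n^2)$ & NEXPTIME-complete\\
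Curry style & undecidable & undecidable
\end{tabular}
\end{center}
Each lower bound already holds for judgements $\Gamma\vdash t\in o$ with a fixed context $\Gamma$ whose annotations are uniquely determined.
\end{theorem}

Here size is the number of nodes in the syntax tree, time is measured on a random access machine, and hardness refers to polynomial time many-one reductions.

On the positive side, then, the theorem of \cite{BB} survives the removal of all auxiliary annotations. This cannot be shown by restoring them first, for a Church-style judgement of size $O(n)$ may stand for an annotated one of size $2^{2^n}$. On the negative side, one cannot go on to remove either the motives or the domains, and this conclusion needs no unproved hypothesis from complexity theory. Nor is there a cleverer thing to write in place of the motives: whatever hints a polynomial time checker accepts, some Church-style terms will need hints of length $2^{n^\varepsilon}$ (Corollary~\ref{hints}). Feasible checking is therefore due to the annotations as well as to the absence of definitional equality.

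Let us say how this relates to earlier work. Theories with propositional computation rules have been studied mainly for what they prove \cite{Bocquet,Spadetto}. That annotations on applications are logically redundant is familiar from Streicher \cite{Streicher}, and Necula and Lee \cite{NL} exploit redundancy of this sort to compress LF proofs. Our quadratic bound combines this redundancy with a linear time equality test for shared terms due to Condoluci, Accattoli and Sacerdoti Coen \cite{CAS}.

The closest lower bound is Dowek's theorem that typability of pure terms in a given context of the $\lambda\Pi$-calculus is undecidable \cite{Dowek}. His reduction evaluates the words of a Post correspondence problem by $\beta$-conversion inside types, which is exactly what objective type theory forbids. We borrow his way of imposing equations on unknown types, and show that substitution alone can replace conversion. The problem we reduce from is second-order unification \cite{Goldfarb}, as in the work of Kraj\'\i\v{c}ek and Pudl\'ak on first-order proofs with a given skeleton \cite{KP}.

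For the two completeness results we know of no precedent. Finding a motive is a second-order matching problem, and such problems are NP-complete in general \cite{Baxter}. But the instances which arise here have a very special form, and what has to be matched is itself unknown, so this gives neither bound. Our lower bounds come from the interaction between different motives and from the requirement that each be a well-formed type. The upper bounds have to avoid writing out the motives hidden inside other motives.

We fix our terminology in Section~\ref{sec:syntax} and give the quadratic algorithm in Section~\ref{sec:church}. Sections \ref{sec:np} and~\ref{sec:nexp} contain the two lower bounds for reconstructing motives, and Section~\ref{sec:upper} the upper bounds that match them. Curry style is treated in Section~\ref{sec:curry}, and some open questions are collected in Section~\ref{sec:future}.

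\section{Annotations in objective type theory}\label{sec:syntax}

\subsection{The syntax}

We use the system of \cite{BB}, with a base type $o$ added so that there are types at all. Its \emph{expressions} are the following types and terms, where $[x]$ binds $x$; the rules are listed in the appendix.
\begin{align*}
\text{types:}\quad & o,\qquad \Pi(A,[x]B),\qquad a=_Ab,\\
\text{terms:}\quad & x,\qquad \lambda(A,[x]B,[x]t),\qquad \app(A,[x]B,f,a),\qquad \betaconv(A,[x]B,a,[x]t),\\
& \refl(A,a),\qquad \idrec(A,[x,y,u]P,a,b,p,[x]d),\qquad \idconv(A,[x,y,u]P,a,[x]d).
\end{align*}
We write $|e|$ for the size of $e$ and $\equiv$ for syntactic identity up to renaming of bound variables. Bound variables are always chosen fresh. An expression is \emph{well-formed} in $\Gamma$ if it is derivably a type, or a term of some type, in $\Gamma$.

We recall from \cite[Sections 2 and 4]{BB} that weakening is admissible, that the last rule of a derivation is determined by the outermost constructor, and that a term has at most one type. Also, derivability is preserved by every \emph{context morphism} $\theta\colon\Delta'\to\Delta$, that is, by every substitution such that $\Delta'\vdash z\theta\in S\theta$ for all declarations $z\in S$ of $\Delta$. By induction on derivations, the context and the type of a derivable judgement are well-formed, and hence so is each subexpression, in the appropriate context. We use these facts without comment.

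One context morphism will occur throughout. Put $\Gamma^A:\equiv[\Gamma,x\in A,y\in A,u\in x=_Ay]$ and
\[ \delta:\equiv[x,\refl(A,x)/y,u]\colon\ [\Gamma,x\in A]\to\Gamma^A. \]
The rules for $\idrec$ and $\idconv$ require that $P$ be a type in $\Gamma^A$ and that $P\delta$ be the type $D$ of $d$. If $D$ contains no $\refl$, the solutions of $P\delta\equiv D$ are the expressions obtained from $D$ by changing some occurrences of $x$ into $y$. They need not all be well-formed.

\subsection{Erasure and completion}

\begin{definition}
The \emph{annotations} are the arguments $A$, $B$, $P$ of the term constructors and the subscript of $=$. The argument $P$ is a \emph{motive}, the argument $A$ of $\lambda$ and of $\betaconv$ is a \emph{domain}, and all other annotations are \emph{auxiliary}. Each entry of Theorem~\ref{main} determines an \emph{erasure}, which deletes the annotations of the relevant kinds wherever they occur. A \emph{completion} of an erased judgement is a derivable judgement which erases to it. A completion in $\Gamma$ of an erased expression, or list of declarations, is one which erases to it and is well-formed in $\Gamma$.
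\end{definition}

We write $e^c$ for $e$ without its auxiliary annotations, and $e^-$ for $e^c$ without its motives. We call $e^-$ the \emph{skeleton} of $e$. Erasure commutes with substitution, and we use the same letter for a substitution and its erasures.

We use the notations $\Pi(x\in A)B$, $A\to B$, $\lambda x\in A.t$, $f\,a$ and $a=b$ both for erased expressions and for annotated ones whose annotations are dictated by the types. The contexts in our examples all begin with
\[ \Gamma_0:\equiv[\,0\in o,\ 1\in o,\ \vtag\in\Pi(x\in o)\an{x}\,],\qquad\text{where }\an{t}:\equiv(t=_o0). \]
Here $0$ and $1$ are just variables. The type $\an t$ stores a term inside a type. Conversely, we can store a type inside a term:
\[ \bx(S):\equiv(\lambda z\in S\to o.\,0)(\lambda z\in S.\,0)\ \in o. \]
In full or Church style, an erased list of declarations $\Delta$ has a completion if and only if the erased term $\bx(\Pi(\Delta)o)$ has one. So for the lower bounds in these styles it suffices to produce lists of declarations over a fixed context.

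\subsection{Two simple properties}

\begin{lemma}\label{faithful}
If $e$ and $e'$ are well-formed in the same context and $e^c\equiv e'^c$, then $e\equiv e'$.
\end{lemma}
\begin{proof}
By induction on $e$. The outermost constructors agree, and we compare the arguments which survive erasure. For $\Pi$, $\lambda$ and $\betaconv$ we start with $A$. For $\idrec$ and $\idconv$ we start with $a$, whose type is $A$. After this, corresponding arguments live in the same context, so the induction hypothesis applies to all of them. Finally, every auxiliary annotation can be read off from the type of one of the term arguments.
\end{proof}

Motives are not determined in this way. For this reason we ask for completions, instead of just deleting the motives from the rules. The following observation may well be known, but we have no reference for it.

\begin{proposition}
If the argument $P$ is deleted from $\idrec$ and $\idconv$ throughout the rules, the resulting calculus proves $p=\refl(A,a)$ for every $p\in a=_Aa$.
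\end{proposition}
\begin{proof}
Let $j(x,y,u):\equiv\idrec(A,x,y,u,[z]\refl(A,z))$. In $\Gamma^A$ this term has both the type $x=_Ay$ and the type $x=_Ax$, so that
\[ P_1:\equiv\big(j(x,y,u)=_{x=_Ay}u\big)\qquad\text{and}\qquad P_2:\equiv\big(j(x,y,u)=_{x=_Ax}\refl(A,x)\big) \]
are types. Now $P_1\delta\equiv P_2\delta$ is inhabited by $\idconv(A,x,[z]\refl(A,z))$. Elimination gives $j(a,a,p)=p$ and $j(a,a,p)=\refl(A,a)$. We conclude by symmetry and transitivity, whose derivations in \cite[Section 5]{BB} remain valid.
\end{proof}

This principle fails in the groupoid model \cite{HS}. So a checker for objective type theory must keep track of which motive is meant, even where none is written.

\section{Quadratic type checking in Church style}\label{sec:church}

\begin{theorem}\label{church}
Type checking in Church style with motives can be done in time $O(n^2)$.
\end{theorem}

Table~\ref{synth} defines a partial function $\ty$ on Church-style terms in a Church-style context, and attaches tests to some constructors. The variable bound by $\Pi$, $\lambda$ or $\betaconv$ is declared with type $A$. In $\idrec$ and $\idconv$, the variables $x,y$ are declared with type $\ty(a)$, and $u$ with type $x=y$. For $\ty(t)$ to be defined we require that $\ty$ be defined on the term arguments of $t$. An expression \emph{passes} if $\ty$ is defined on all its subterms and the tests at all its nodes succeed.

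\begin{table}[ht]
\centering
\begin{tabular}{lll}
expression & $\ty$ & tests\\ \hline
$z$ & the declared type of $z$ & \\
$\lambda(A,[x]t)$ & $\Pi(A,[x]\ty(t))$ & \\
$\app(f,a)$ & $B[a/x]$, if $\ty(f)\equiv\Pi(A,[x]B)$ & $\ty(a)\equiv A$\\
$\betaconv(A,a,[x]t)$ & $\app(\lambda(A,[x]t),a)=t[a/x]$ & $\ty(a)\equiv A$\\
$\refl(a)$ & $a=a$ & \\
$\idrec(P,a,b,p,[x]d)$ & $P[a,b,p/x,y,u]$ & $\ty(p)\equiv(a=b)$,\\
 & & $\ty(d)\equiv P\delta$\\
$\idconv(P,a,[x]d)$ & $\idrec(P,a,a,\refl(a),[x]d)=d[a/x]$ & $\ty(d)\equiv P\delta$\\
$a=b$ & & $\ty(a)\equiv\ty(b)$
\end{tabular}
\caption{Type synthesis without auxiliary annotations}\label{synth}
\end{table}

\begin{lemma}\label{passes}
Let $\Gamma$ be well-formed. A Church-style expression $e$ has a completion in $\Gamma$ if and only if it passes in $\Gamma^c$. In that case, if $e$ is a term, $\ty(e)$ is the erasure of the type of its completion.
\end{lemma}
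\begin{proof}
By induction on $e$. The table is obtained by erasing the rules, which gives ``only if'' and the last statement. Conversely, suppose $e$ passes. Complete its arguments in the order used for Lemma~\ref{faithful}, and read off the auxiliary annotations from their types. Each test says that certain well-formed expressions in the same context have the same erasure; in the test on $p$, these are the completions of $a,b$ and the endpoints in the type of the completion of $p$. By Lemma~\ref{faithful} they are identical, so the premises of the relevant rule hold.
\end{proof}

The types $\ty(t)$ can be exponentially large, so we do not carry out the substitutions. A \emph{shared expression} is a Church-style expression which may also contain pending substitutions $e\{a/x\}$, of size $|e|+|a|+1$, standing for $e[a/x]$. We compare these using the following result. A \emph{$\lambda$-graph} is a finite acyclic graph of application, abstraction and variable nodes in which every path from a root to a bound variable passes through its binder.

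\begin{theorem}[\cite{CAS}]\label{sharing}
Whether two roots of a $\lambda$-graph unfold to $\alpha$-equivalent $\lambda$-terms can be decided in time linear in the size of the graph.
\end{theorem}

Shared expressions turn into $\lambda$-graphs in linear time. Read a constructor as a free variable applied to its arguments and $[x]$ as an abstraction. In $e\{a/x\}$, replace the occurrences of $x$ by edges to $a$. Then put a dummy abstraction on top as the root, and discard unreachable nodes. An added edge never enters the scope of a binder from outside, so the condition on paths holds. Hence two shared expressions can be tested for $\equiv$ in linear time.

\begin{proof}[Proof of Theorem~\ref{church}]
Given $\Gamma\vdash a\in\sigma$, we check that the types in $\Gamma$, from left to right, and then $\sigma$ and $a$ pass, and that $\ty(a)\equiv\sigma$. This is correct by Lemmas \ref{faithful} and~\ref{passes}.

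We visit each node of the input once, leaving all substitutions in Table~\ref{synth} pending. Only application has to look inside a type. There $\ty(f)$ is stored as $T\rho$, where $\rho$ is a list of pending substitutions and $T$ begins with a type constructor. Substitution does not change that constructor, so we reject unless $T\equiv\Pi(A,[x]B)$. We then test $\ty(a)$ against $A\rho$ and return $B\rho\{a/x\}$.

There is a constant $C\geq3$ such that, if all declared types are stored with size at most $K$, then $\ty(t)$ is stored with size at most $K+C|t|$. This is clear for variables. For an application the size is at most $|\ty(f)|+|a|+1$, and for $\lambda(A,[x]s)$ it is at most $1+|A|+\max(K,|A|)+C|s|$, so the claim follows by induction. In the other cases $\ty(t)$ is assembled from a bounded number of copies of the arguments of $t$.

When we descend from an expression $e$ to an argument under a binder, the quantity $K+C|e|$ does not increase: $K$ grows by at most $|A|$ or $C|a|$, and the argument $A$ or $a$ is left behind. So every stored type has size $O(n)$. At each node we copy a bounded number of such expressions, renaming their bound variables, and make at most two tests. This takes time $O(n)$ per node.
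\end{proof}

The next example shows how much has been saved.

\begin{proposition}\label{short}
There are Church-style judgements of size $O(n)$ whose unique completions have size at least $2^{2^n}$.
\end{proposition}
\begin{proof}
Extend $\Gamma_0$ by $\vf\in o\to o\to o$ and put $t_0(y):\equiv\vf\,y\,y$. For $i=0,\ldots,n-1$ declare
\[ g_i\in\Pi(y\in o)\an{t_i(t_i(y))},\qquad h_i\in\Pi(y\in o)\big(\an{t_i(t_i(y))}\to o\big), \]
and put $t_{i+1}(y):\equiv h_i\,y\,(g_i\,y)$. In Church style each declaration has bounded size. Let $k_i$ count the occurrences of $y$ in the annotated term $t_i(y)$. The outermost application of $t_{i+1}(y)$ is annotated with $\an{t_i(t_i(y))}$, so $k_{i+1}\geq k_i^2$. As $k_0=2$, the judgement that $t_n(0)\in o$ in this context is as required.
\end{proof}

\section{Reconstructing motives is NP-hard}\label{sec:np}

In this section only the motives are erased. Almost every term then has its type written beside it, so the unknowns of a hard problem must be invisible in these types. We therefore use truth values which differ only in a motive.

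\begin{theorem}\label{nphard}
Type checking in full style without motives is NP-hard.
\end{theorem}
\begin{proof}
For a variable $s\in o$, consider
\[ \idrec(o,[x,y,u]P,s,0,\vtag\,s,[x]\vtag\,x). \]
This is well-formed for exactly two motives. The motive $\an x$ gives a term $j_0(s)\in\an s$, and $\an y$ gives a term $j_1(s)\in\an 0$. Put $L:\equiv\an0$, $\bot:\equiv j_0(0)$ and $\top:\equiv j_1(0)$. Then $\bot$ and $\top$ are distinct terms of type $L$ with a common erasure $\star$, and they are its only completions. For $t\in L$ write $\bb t:\equiv(t=_L\vtag\,0)$. Let $\Gamma_1$ extend $\Gamma_0$ by
\begin{align*}
\mathsf m_0&\in\Pi(s\in o)\big(j_0(s)=_{\an s}\vtag\,s\big), & \mathsf{Tag}&\in\Pi(x\in L)\bb x,\\
\mathsf m_1&\in\Pi(s\in o)\big(j_1(s)=_{L}\vtag\,0\big), & \mathsf{Path}&\in\Pi(x,y\in L)\big(\bb x\to\bb y\to x=_Ly\big).
\end{align*}
The subscripts determine the two motives, so $\Gamma_1$ is the only completion of its erasure. We have $\mathsf m_0\,0\in\bb\bot$ and $\mathsf m_1\,0\in\bb\top$. By Lemma~\ref{faithful}, these terms too are the only completions of their erasures.

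Suppose $s\in\bb\alpha$ and $t\in\bb\beta$ with $\alpha,\beta\in\{\bot,\top\}$, and consider
\begin{equation}\label{join}
\idrec(L,[x,y,u]P,\alpha,\beta,\mathsf{Path}\,\alpha\,\beta\,s\,t,[x]\mathsf{Tag}\,x).
\end{equation}
Again there are exactly two motives, $\bb x$ and $\bb y$, and they give the types $\bb\alpha$ and $\bb\beta$. The erasure of \eqref{join}, auxiliary annotations included, depends only on the erasures $s',t'$ of $s,t$. Call it $s'\sqcup t'$. Every completion of $s'\sqcup t'$ is of the form \eqref{join}, since each $\star$ must become $\bot$ or $\top$, and the type of $\mathsf{Path}$ forces the choices to agree with each other and with the types of its last two arguments. It follows that if $v_1,\ldots,v_k$ are variables of types $\bb{\alpha_1},\ldots,\bb{\alpha_k}$, with all $\alpha_i\in\{\bot,\top\}$, then these are precisely the types of the completions of $v_1\sqcup\cdots\sqcup v_k$. This term has size $O(k)$.

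We reduce from satisfiability of sets of non-empty clauses, each entirely positive or entirely negative. This is NP-hard, as one sees by replacing each literal $\neg X$ by a new variable $X'$ and adding $X\vee X'$ and $\neg X\vee\neg X'$. For each propositional variable $X_i$, declare $v_i\in\bb\star$. For each clause, with variables $X_{i_1},\ldots,X_{i_k}$, declare a variable of the erased type
\[ v_{i_1}\sqcup\cdots\sqcup v_{i_k}\ =_{\bb\star}\ \mathsf m_\epsilon\,0, \]
where $\epsilon$ is $1$ for a positive clause and $0$ for a negative one. Completions of the first group of declarations correspond to truth assignments. Given one of these, the type attached to a clause has a completion exactly when some $v_{i_j}$ has the same type as $\mathsf m_\epsilon\,0$, that is, when the clause is satisfied.
\end{proof}

\section{Reconstructing motives in Church style is NEXPTIME-hard}\label{sec:nexp}

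In this section the input is a skeleton. Now a short term can have a type with exponentially many occurrences of $x$, and a motive makes a choice at each of them. We use this to guess truth tables of Boolean functions. To relate entries at different addresses we use a motive which is well-formed only when certain of its parts coincide.

\subsection{Systems of tables}

A \emph{$0$-table} over a list of variables is one of these variables, and a \emph{$(k+1)$-table} is a term $\vf\,\tau\,\tau'$ in which $\tau,\tau'$ are $k$-tables.

\begin{definition}
A \emph{table system} has finitely many unknowns $R$, each with a depth $k\geq0$ and an arity $m\geq1$, both written in unary. Such an unknown ranges over the $k$-tables over $\ell_1,\ldots,\ell_m$, and $R(\vec s\,)$ stands for $R[\vec s/\vec\ell\,]$. The system consists of equations of two kinds:
\begin{enumerate}
\item[(i)] $R(\vec r\,)\equiv R'(\vec s\,)$, where the arguments are terms built from $0$, $1$ and $\vf$;
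\item[(ii)] $R(\vec r\,)\equiv\vf\ R'(\vec s\,)\ R''(\vec t\,)$, where $R',R''$ have the same depth and each argument is $0$ or $1$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{tables}
Solvability of table systems is NEXPTIME-hard.
\end{lemma}
\begin{proof}
We reduce from the truth of dependency quantified Boolean formulas, which is NEXPTIME-complete \cite{PRA}. An instance consists of a propositional formula in variables $z_1,\ldots,z_n$ (with $n\geq1$) and $Y_1,\ldots,Y_r$, and for each $Y_i$ a list of those $z_j$ on which it may depend. The question is whether there are functions $Y_i\colon\{0,1\}^n\to\{0,1\}$, respecting these lists, which make the formula true for all $\vec z$. Giving each subformula its own unrestricted function, we may assume that the formula is a conjunction of clauses with three literals.

Identify a function $\{0,1\}^n\to\{0,1\}$ with an $n$-table over $0,1$, the first argument selecting the branch at the root. We represent it by an unknown $X$ of depth $n$ and arity $2$, and abbreviate $X(0,1)$ to $X$. Each of the following conditions can be expressed with one new unknown $R$.
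\begin{itemize}
\item That $(X_1(\vec z),X_2(\vec z),X_3(\vec z))$ always lies in a given non-empty set $\{c^1,\ldots,c^m\}\subseteq\{0,1\}^3$: take $R$ of depth $n$ and the equations $X_i\equiv R(c^1_i,\ldots,c^m_i)$ for $i=1,2,3$.
\item That $X$ is the first projection: take $R$ of depth $n-1$ and $X\equiv\vf\ R(0)\ R(1)$.
\item That $X$ ignores its first argument: take $R$ of depth $n-1$ and $X\equiv\vf\ R(0,1)\ R(0,1)$.
\item That $X'(z_2,\ldots,z_n,z_1)=X(z_1,\ldots,z_n)$ for all $\vec z$: take $R$ of depth $n-1$ and
\[ X\equiv\vf\ R(0,0,1,1)\ R(0,1,0,1),\qquad X'\equiv R(\vf\,0\,0,\ \vf\,0\,1,\ \vf\,1\,0,\ \vf\,1\,1). \]
Here the leaf of $R$ at $z_2,\ldots,z_n$ records the two values of $X$ for $z_1=0$ and $z_1=1$.
\end{itemize}
The last operation is the perfect shuffle, and we use it as in parallel computation \cite{Stone}: applying it $j-1$ times brings the $j$-th argument to the front. So we can also say that $X$ is the $j$-th projection, or that it ignores its $j$-th argument. This expresses the instance by a system of polynomial size.
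\end{proof}

\subsection{Tables as motives}

Let $\Gamma_2$ extend $\Gamma_0$ by
\begin{gather*}
\vf\in o\to o\to o,\qquad \mathsf{path}\in\Pi(x,y\in o)\,x=y,\\
\mathsf{pair}\in\Pi(x,y\in o)\big(\an x\to\an y\to\an{\vf\,x\,y}\big),\qquad \mathsf{tie}\in\Pi(y\in o)\,S(y,y),
\end{gather*}
where
\[ S(s,t):\equiv\Pi\big(z_1\in\an s,\ z_2\in\an t,\ z\in\an{\vf\,s\,t}\big)\ \mathsf{pair}\,s\,t\,z_1\,z_2=z. \]
By Lemma~\ref{faithful}, a skeleton without $\idrec$ or $\idconv$ has at most one completion, with which we identify it. This applies to $\Gamma_2$ and to all tables.

We obtain large types by repeated doubling, a device familiar from lower bounds for ML \cite{Mairson}. For $h\in\{\vtag,\mathsf{tie}\}$ put
\[ h_0(x):\equiv h\,x,\qquad h_{k+1}(x):\equiv(\lambda y\in o.\,h_k(y))(\vf\,x\,x). \]
These skeletons have size $O(k+1)$. If $T_k$ is the $k$-table whose leaves are all $x$, then $\vtag_k(x)\in\an{T_k}$ and $\mathsf{tie}_k(x)\in S(T_k,T_k)$. Finally, for variables $s,t\in o$, put
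\[ \spl(s,t,[x]d):\equiv\idrec(s,t,\mathsf{path}\,s\,t,[x]d). \]

\begin{lemma}\label{gadgets}
One can construct, in time polynomial in $k$ and $m$, skeletons $G_{k,m}$ and $H_k$ such that in every extension of $\Gamma_2$:
\begin{enumerate}
\item[(a)] the types of the completions of $G_{k,m}$ are exactly the $\Pi(\ell_1,\ldots,\ell_m\in o)\an\tau$ with $\tau$ a $k$-table over $\ell_1,\ldots,\ell_m$;
\item[(b)] the types of the completions of $H_k$ are exactly the $S(\tau_1,\tau_2)$ with $\tau_1,\tau_2$ $k$-tables over $0,1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $g_m(x):\equiv\vtag_k(x)$ and, for $1\leq i<m$, put $g_i(x'):\equiv\spl(x',\ell_{i+1},[x]g_{i+1}(x))$. If $\tau$ is a table, changing any occurrences of $x$ in $\an\tau$ into $y$ gives a well-formed motive. So $\spl$ replaces each leaf $x$, independently, by $x'$ or $\ell_{i+1}$. By downward induction on $i$, the types of the completions of $g_i(x)$ are exactly the $\an\tau$ with $\tau$ a $k$-table over $x,\ell_{i+1},\ldots,\ell_m$. Take $G_{k,m}:\equiv\lambda\ell_1,\ldots,\ell_m\in o.\,g_1(\ell_1)$.

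(b) Take $H_k:\equiv\spl(0,1,[x]\mathsf{tie}_k(x))$. Its motive $P$ must arise from $S(T_k,T_k)$ by changing some occurrences of $x$ into $y$. Hence
\[ P^c\equiv\Pi\big(z_1\in\an{\alpha_1},\ z_2\in\an{\alpha_2},\ z\in\an{\alpha}\big)\ \mathsf{pair}\,\beta_1\,\beta_2\,z_1\,z_2=z \]
for certain $k$-tables $\alpha_i,\beta_i$ and a $(k+1)$-table $\alpha$, all over $x,y$. If $P$ is well-formed, the type of $\mathsf{pair}$ forces $\alpha_i\equiv\beta_i$ and $\alpha\equiv\vf\,\beta_1\,\beta_2$. Then $P\equiv S(\beta_1,\beta_2)$ by Lemma~\ref{faithful}. Conversely, each such $S(\beta_1,\beta_2)$ is well-formed and is sent to $S(T_k,T_k)$ by $\delta$. Substituting $0,1$ for $x,y$ gives the result.
\end{proof}

\begin{theorem}\label{nexphard}
Type checking in Church style without motives is NEXPTIME-hard.
\end{theorem}
\begin{proof}
We translate a table system into a list of declarations over $\Gamma_2$. For each unknown $R$, of depth $k$ and arity $m$, declare
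\[ v_R\in(G_{k,m}=G_{k,m}). \]
A completion of this type has the form $g=_Ag'$ with $A\equiv\Pi(\vec\ell\in o)\an{\tau_R}$. By Lemma~\ref{gadgets}(a), the possible $\tau_R$ are exactly the possible values of $R$. Fix such completions.

To use the table $\tau_R$ more than once, put
\[ \widehat R:\equiv\idrec(G_{k,m},G_{k,m},v_R,[x]x). \]
In a completion of $\widehat R$, the type of $v_R$ forces the first annotation to be $A$ and the endpoints to be $g,g'$. The motive satisfies $P\delta\equiv A$, and $x$ does not occur in $A$, so $P\equiv A$. These choices do give a completion. Thus $\widehat R$ has exactly one completion, of type $A$, and $\widehat R\,\vec s$ has exactly one, of type $\an{\tau_R[\vec s/\vec\ell\,]}$.

For an equation of kind (i), declare a variable of type $\widehat R\,\vec r=\widehat{R'}\,\vec s$. This has a completion exactly when the two sides have the same type, that is, when the chosen tables satisfy the equation. For an equation of kind (ii), with $R',R''$ of depth $k$, declare a variable of type $N=N$, where
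\[ N:\equiv H_k\ (\widehat{R'}\,\vec s\,)\ (\widehat{R''}\,\vec t\,)\ (\widehat R\,\vec r\,). \]
By Lemma~\ref{gadgets}(b), $N$ has a completion exactly when its three arguments have types $\an{\tau_1}$, $\an{\tau_2}$, $\an{\vf\,\tau_1\,\tau_2}$ for some $k$-tables $\tau_1,\tau_2$ over $0,1$. Again this says that the equation holds. So the list has a completion if and only if the system is solvable, and Lemma~\ref{tables} applies.
\end{proof}

\begin{corollary}\label{hints}
There is an $\varepsilon>0$ with the following property. Let $V(I,h)$ be a polynomial time predicate such that a Church-style judgement $I$ without motives has a completion if and only if $V(I,h)$ holds for some string $h$. Then there are infinitely many $I$ with a completion for which every such $h$ is longer than $2^{|I|^\varepsilon}$.
\end{corollary}
\begin{proof}
By the nondeterministic time hierarchy theorem \cite{SFM}, some language in NEXPTIME is not in $\mathrm{NTIME}(2^n)$. It reduces to our problem with instances of size $O(n^c)$, for some $c$. Take $\varepsilon<1/c$. If the statement failed, guessing $h$ would decide that language in nondeterministic time $2^{o(n)}$.
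\end{proof}

\section{Matching upper bounds}\label{sec:upper}

Proposition~\ref{short} shows that a completion can be too large to guess, even in exponential time. We will guess only the choices made by the motives missing from the nodes of the input. Such a motive may itself contain eliminators, with motives of their own, and so on. The main point of this section is that these deeper motives never have to be checked.

\subsection{Marked expressions}

The \emph{word} of a motive $[x,y,u]P$ lists the occurrences of $x,y,u$ in the skeleton $P^-$ from left to right, recording for each which of the three variables it is. The \emph{marked form} $e^\#$ of $e$ is its skeleton, with every $\idrec$ and $\idconv$ labelled by the word of its motive. A \emph{marked expression} is a skeleton with arbitrary such labels, which we count as part of the constructor. Substituting for other variables does not change the word of a motive, so $e\mapsto e^\#$ commutes with substitution.

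Given a marked type (or a skeleton) $D$ and a word $w$, there is at most one $Q$ with word $w$ and $Q\delta\equiv D$. Indeed, the $i$-th letter of $w$ says whether the $i$-th $x$ in $D$ stays, becomes $y$, or becomes $u$ together with a $\refl$ directly above it. We write $D^w$ for this $Q$ if it exists. It can be computed in polynomial time.

\begin{lemma}\label{two}
Let $\theta$ be a substitution which involves none of $x,y,u$, either in its domain or in its values. If $e\delta\equiv e'\delta$ and $e\theta\equiv e'\theta$, then $e\equiv e'$. This holds for annotated and for marked expressions.
\end{lemma}
\begin{proof}
Otherwise, take a topmost position at which $e$ and $e'$ have different symbols, and let $s,s'$ be the subexpressions there. Since $s\delta\equiv s'\delta$, one of them, say $s$, is $y$ or $u$. Then $s'\theta\equiv s\theta\equiv s$. By the assumption on $\theta$ this forces $s'\equiv s$, a contradiction.
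\end{proof}

\begin{lemma}\label{marks}
Let $e,e'$ be well-formed in the same context. Each of the following implies $e\equiv e'$:
\begin{enumerate}
\item[(a)] $e^-\equiv e'^-$, and $e\theta\equiv e'\theta$ for some substitution $\theta$;
\item[(b)] $e^\#\equiv e'^\#$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove first (a) and then (b), each by the induction used for Lemma~\ref{faithful}. Both hypotheses pass to the arguments which survive in the skeleton. What is left to show is that the motives $P,P'$ of two eliminators (or of two terms $\idconv$) agree, given that all their other arguments do. We know that $P\delta\equiv P'\delta$, since both are the type of $d$.

In case (a) we also have $P\theta\equiv P'\theta$. The bound variables $x,y,u$ are fresh for $\theta$, so Lemma~\ref{two} applies. In case (b), the skeletons of $P$ and $P'$ have the same word and the same image under $\delta$, so they are equal. Now apply (a) to $P,P'$, with $\delta$ for $\theta$.
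\end{proof}

We adapt Table~\ref{synth} to marked expressions by setting
\begin{align*}
\ty(\idrec_w(a,b,p,[x]d))&:\equiv\ty(d)^w[a,b,p/x,y,u],\\
\ty(\idconv_w(a,[x]d))&:\equiv\big(\idrec_w(a,a,\refl(a),[x]d)=d[a/x]\big).
\end{align*}
Both are undefined unless $\ty(d)^w$ exists. We drop the test on $d$ and keep the test on $p$. A marked expression is \emph{locally correct} if $\ty$ is defined on all its subterms and all its tests succeed. Note that this does not involve running the tests inside $\ty(d)^w$. If $e$ is well-formed in $\Gamma$, then $e^\#$ is locally correct in $\Gamma^\#$, and $\ty$ computes the marked forms of the types of its subterms. From now on we omit the sign $\#$ on contexts and substitutions.

\begin{lemma}\label{glue}
Let $\theta\colon\Delta'\to\Delta$ be a context morphism, $A$ a type in $\Delta$, and $Q$ a marked type in the variables of $\Delta^A$. If $Q\theta$ is locally correct in $(\Delta')^{A\theta}$ and $Q\delta$ is locally correct in $[\Delta,x\in A]$, then $Q$ is locally correct in $\Delta^A$.
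\end{lemma}
\begin{proof}
Let $\rho$ be a substitution with $\ty(z\rho)\equiv\ty(z)\rho$ for every declared variable $z$. We claim that if $\ty(t\rho)$ is defined, then so is $\ty(t)$, and $\ty(t\rho)\equiv\ty(t)\rho$. This follows by induction on $t$, the condition on $\rho$ being preserved when we pass under a binder. For application, use that substitution does not change the outermost constructor of a type. For $\idrec_w$ and $\idconv_w$, use that $\rho$ neither creates nor removes occurrences of the bound variable, nor changes the nodes above them. So $(D\rho)^w$ exists exactly when $D^w$ does, and then equals $D^w\rho$. The other cases are immediate.

The claim applies to $\delta$, and to $\theta$ extended by the identity on $x,y,u$, as both are context morphisms. So $\ty$ is defined on all subterms of $Q$, and every test of $Q$ is sent by $\theta$ to a test of $Q\theta$ and by $\delta$ to a test of $Q\delta$. These succeed, and therefore so does the original test, by Lemma~\ref{two}.
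\end{proof}

\begin{lemma}\label{lift}
Let $\theta\colon\Delta'\to\Delta$ be a morphism of well-formed contexts and let $e$ be locally correct in $\Delta$. If $e\theta\equiv E^\#$ for some $E$ well-formed in $\Delta'$, then $e\equiv F^\#$ for some $F$ well-formed in $\Delta$.
\end{lemma}
\begin{proof}
Call such an $F$ a lift of $e$. By Lemma~\ref{marks}(b), a lift satisfies $F\theta\equiv E$. We use induction on $|E|$, for all $\theta$ and $e$ at once.

A variable is its own lift. Otherwise $e$ and $E$ have the same outermost constructor, and $\theta$ sends the arguments of $e$ to the marked forms of the corresponding arguments of $E$. We lift these by the induction hypothesis, in the order used for Lemma~\ref{faithful}. The type $A$ of a bound variable is then a lift or the type of a lift, so $A\theta$ is the corresponding type in $E$, and $\theta$ extends to a context morphism under the binder. We read off the auxiliary annotations from the types of the lifts. As in Lemma~\ref{passes}, but now using Lemma~\ref{marks}(b), the tests give all premises of the relevant rule except those involving a motive.

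So suppose $e$ begins with $\idrec_w$ or $\idconv_w$. Let $P_E$ be the motive of $E$; it has word $w$. Let $D$ be the type of the lift of $d$, so that $D\theta\equiv P_E\delta$. By local correctness, $Q:\equiv(D^\#)^w$ exists. The marked type $Q\theta$ has word $w$, and
\[ Q\theta\delta\equiv Q\delta\theta\equiv D^\#\theta\equiv P_E^\#\delta. \]
Hence $Q\theta\equiv P_E^\#$. So both $Q\theta$ and $Q\delta\equiv D^\#$ are locally correct, and by Lemma~\ref{glue} so is $Q$. Since $|P_E|<|E|$, the induction hypothesis gives a type $P$ in $\Delta^A$ with $P^\#\equiv Q$. Finally $(P\delta)^\#\equiv D^\#$, so $P\delta\equiv D$ by Lemma~\ref{marks}(b). Thus $P$ is the motive we need.
\end{proof}

\begin{corollary}\label{motive}
Let $D$ be a type in $[\Gamma,x\in A]$. If $Q\equiv(D^\#)^w$ exists and is locally correct in $\Gamma^A$, then there is a type $P$ in $\Gamma^A$ with $P^\#\equiv Q$ and $P\delta\equiv D$.
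\end{corollary}
\begin{proof}
Apply Lemma~\ref{lift} with $\delta$, $Q$, $D$ for $\theta$, $e$, $E$.
\end{proof}

\subsection{The algorithm}

For an annotated expression or judgement $e$, let $M(e)$ be the largest size of the skeleton of a subexpression of $e$. Subexpressions inside annotations are included.

\begin{lemma}\label{size}
Let $J$ be a completion of a judgement $I$ of size $n$ without motives. In Church style $M(J)\leq2^{O(n\log n)}$, and in full style $M(J)\leq n(2n+1)$.
\end{lemma}
\begin{proof}
\emph{Church style.} If the values $t_i$ of a substitution $\theta$ have skeletons of size at most $n$, then
\[ M(e)\leq M(e\theta)\leq\max\big(n\cdot M(e),\ \max_iM(t_i)\big). \]
List the at most $n$ subexpressions of $J$ which survive in $I$, starting with the context, going from left to right, and putting arguments before the expression they belong to. Let $M_i$ be the maximum of $n$ and the values of $M$ on the first $i$ of these and on their types. Let $e$ be the next one. Its skeleton has size at most $n$. Each of its erased arguments is part of the type of an earlier term, or has such a type as an instance under $\delta$. So $M(e)\leq M_i$.

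If $e$ is a variable, its type has already been counted. If $e$ is any other term, its type is built from its arguments by a bounded number of constructors and by substituting into these arguments terms with skeletons of size at most $n$, namely $a$, $b$, $p$ or $\refl(A,a)$. Hence $M_{i+1}\leq CnM_i$ for a constant $C$, and $M(J)\leq n(Cn)^n$.

\emph{Full style.} Call an expression \emph{$h$-small} if the skeleton of each of its subexpressions has at most $n$ nodes other than $\refl$, and no chain of more than $h$ consecutive nodes $\refl$. If an instance of $e$ is $h$-small, so is $e$. If $P$ and $A$ are $h$-small, then $P\delta$ is $(h+1)$-small. For a subexpression $e$ of $J$ which survives in $I$, let $\|e\|$ be its size in $I$. We claim that
\begin{itemize}
\item if $e$ is a type, it is $(n+\|e\|)$-small;
\item if $e$ is a term with an $h$-small type, where $h\geq n$, it is $(h+\|e\|)$-small.
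\end{itemize}
We argue by induction on $\|e\|$. The skeleton of $e$ itself has at most $n$ nodes. Its type arguments, apart from a motive, survive in $I$ and are covered by the first claim. The type of each term argument other than $d$ is $A$, $B$, $\Pi(A,[x]B)$ or $a=_Ab$. This type has a skeleton of size at most $n$ and is formed from other arguments of $e$, which we treat first. So the second claim applies, and the increments add up to at most $\|e\|$. A motive $P$ is $h$-small, because the type of $e$ is an instance of $P$ (for $\idrec$) or contains $P$ (for $\idconv$). Hence $P\delta$ is $(h+\|A\|+1)$-small, and $d$ is $(h+\|e\|)$-small. This proves the claim.

It follows that all of $J$ is $2n$-small. Each maximal chain of $\refl$'s ends at a node of another kind, which gives the bound.
\end{proof}

\begin{theorem}\label{upper}
Type checking without motives is in NP in full style, and in NEXPTIME in Church style.
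\end{theorem}
\begin{proof}
Let the input $I$ be $\Gamma\vdash a\in\sigma$. Guess a word for each $\idrec$ and $\idconv$ in $I$. For a subexpression $e$ of $I$, let $e^\circ$ be the marked expression obtained by adding these words and deleting any auxiliary annotations. Check, in the appropriate marked contexts, that
\begin{enumerate}
\item every $e^\circ$ is locally correct, and $\ty(a^\circ)\equiv\sigma^\circ$;
\item at every $\idrec_w$ and $\idconv_w$ in $I$, the type $\ty(d^\circ)^w$ is locally correct;
\item for every auxiliary annotation $S$ in $I$, the type $S^\circ$ is the one read off for that place from the values of $\ty$ on the term arguments.
\end{enumerate}

Suppose the checks succeed. By induction along $I$, each subexpression $e$ has a completion with marked form $e^\circ$. Indeed, Corollary~\ref{motive} and check 2 supply the motives. Lemma~\ref{marks}(b) turns the equations of check 1 into the other premises of the rules. With check 3, it also shows that the completions of the written annotations are the ones those rules demand. So $I$ has a completion.

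Conversely, let $J$ be a completion and guess the words of its motives. Then all checks succeed. Every type computed is the marked form of a motive in $J$ or of the type of a subterm of $J$. The type of a subterm is either the type in the judgement $J$, or an argument of the constructor above it, or one of $\Pi(A,[x]B)$, $a=_Ab$ and $P\delta$ formed from such arguments. So its skeleton has size at most $2M(J)+1$, and its labels have length at most $M(J)$. We test at most $2n$ expressions for local correctness, each with at most $M(J)$ nodes. Hence this run takes time polynomial in $n$ and $M(J)$. Cutting off every run at the time given by Lemma~\ref{size} proves the theorem.
\end{proof}

\section{Type checking in Curry style is undecidable}\label{sec:curry}

Consider terms built from constants $0,1$, a binary symbol $g$, and unknowns $F$ of arities $k\geq0$. A \emph{solution} of a set of equations between such terms assigns to each $k$-ary unknown a term built from $0,1,g$ and $x_1,\ldots,x_k$, in such a way that both sides of each equation become identical.

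\begin{theorem}[Goldfarb \cite{Goldfarb}]\label{goldfarb}
It is undecidable whether a finite set of such equations has a solution.
\end{theorem}

As in \cite{Dowek}, an unknown will be the dependent type of a $\lambda$-bound variable. The difficulty is that we must substitute unknown values into it, whereas only terms can be substituted, and these are written in the input. The way out is that in Curry style all the terms $\bx(S)$ look the same.

A \emph{pure} term is a Curry-style term built from variables by abstraction and application. With $z$ and $h$ fresh, put
\[ s;t:\equiv(\lambda z.t)\,s,\qquad t\bullet r:\equiv\Big(\lambda h.\big(h\,r\,;\ t\,((\lambda z.0)\,h)\big)\Big)(\lambda z.0). \]
The first operation associates to the right and the second to the left. A pure term is \emph{rigid} of type $T$ in $\Delta$ if it has a completion of type $T$ in $\Delta$, and no other completion in any extension of $\Delta$. Variables are rigid.

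\begin{lemma}\label{bullet}
Let $\Delta$ extend $\Gamma_0$ and declare $v\in T$ and $r_1\in S_1,\ldots,r_k\in S_k$. If $T$ has the form $\Pi(x_1,\ldots,x_k\in o)X$, then $v\bullet r_1\bullet\cdots\bullet r_k$ is rigid of type $X[\bx(S_1),\ldots,\bx(S_k)/\vec x\,]$. Otherwise it has no completion in any extension of $\Delta$.
\end{lemma}
\begin{proof}
Let $t$ be rigid of type $U$, let $r$ be a variable of type $S$, and consider a completion of $t\bullet r$. The final $\lambda z.0$ has a type $S'\to o$, which is also the type of $h$. The subterm $h\,r$ forces $S'\equiv S$. Then the abstraction applied to $h$ has domain $S\to o$, and the one applied to $h\,r$ has domain $o$. As $t$ is rigid, the completion is unique by Lemma~\ref{faithful}. Moreover $t$ is applied to a term of type $o$, so $U\equiv\Pi(x\in o)B$ for some $B$.

Conversely, if $U$ has this form, these annotations give a completion. The body of $\lambda h$ has type $B[(\lambda z\in S\to o.\,0)\,h/x]$, and the outermost application substitutes $\lambda z\in S.\,0$ for $h$. So $t\bullet r$ is rigid of type $B[\bx(S)/x]$. The lemma follows by induction on $k$, since substitution does not affect whether a type has the form $\Pi(x\in o)B$.
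\end{proof}

Let $\Gamma_3$ extend $\Gamma_0$ by $\mathsf{arr}\in\Pi(x,y\in o)(\an x\to\an y)$. It is the only completion of its Curry-style erasure.

\begin{theorem}\label{curry}
It is undecidable whether a pure term has a completion of type $o$ in $\Gamma_3$. Hence type checking in Curry style is undecidable, with or without motives.
\end{theorem}
\begin{proof}
Take a system as in Theorem~\ref{goldfarb}. Give a name to each occurrence of a subterm, using the same name for the two sides of an equation. We obtain an equivalent system $E_1,\ldots,E_N$ of equations of the three forms on the left below, in which the names $z$ range over closed terms. Choose variables $r_z$ for the names and $v_F$ for the unknowns, and associate two pure terms with each equation:
\[
\begin{array}{l|l|l}
E_i & s_i & t_i\\ \hline
z=c\quad(c\in\{0,1\}) & r_z & \vtag\,c\\
z=g(z_1,z_2) & r_z & \mathsf{arr}\bullet r_{z_1}\bullet r_{z_2}\\
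z=F(z_1,\ldots,z_k) & \vtag\bullet r_z & v_F\bullet r_{z_1}\bullet\cdots\bullet r_{z_k}
\end{array}
\]
Let $t$ be the pure term
\[ \big(\lambda\vec r\ \vec v\ q_1\ldots q_N.\ (q_1\,s_1;\ q_1\,t_1;\ \ldots;\ q_N\,s_N;\ q_N\,t_N;\ 0)\big);\ 0. \]
In a completion, $s_i$ and $t_i$ have the same type, as both are arguments of $q_i$. Let $S_z$ be the type of $r_z$. By Lemma~\ref{bullet}, each $v_F$ has a type $\Pi(x_1,\ldots,x_k\in o)X_F$, with $k$ the arity of $F$, and the three forms of equation give
\begin{equation}\label{types}
\begin{gathered}
S_z\equiv\an c,\qquad S_z\equiv\an{\bx(S_{z_1})}\to\an{\bx(S_{z_2})},\\
\an{\bx(S_z)}\equiv X_F[\bx(S_{z_1}),\ldots,\bx(S_{z_k})/\vec x\,],
\end{gathered}
\end{equation}
respectively. Conversely, types $S_z$ in $\Gamma_3$ and $X_F$ in $[\Gamma_3,\vec x\in o]$ which satisfy \eqref{types} give a completion of type $o$: take $q_i\in U_i\to o$, where $U_i$ is the common type of $s_i$ and $t_i$.

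Suppose the system has a solution. For terms $\tau$ built from $0,1,g$ and the $x_j$, define codes $\code\tau\in o$ by $\code{x_j}:\equiv x_j$, and otherwise by $\code\tau:\equiv\bx(T_\tau)$, where
\[ T_0:\equiv\an0,\qquad T_1:\equiv\an1,\qquad T_{g(\tau,\tau')}:\equiv\an{\code\tau}\to\an{\code{\tau'}}. \]
Coding commutes with substitution for the $x_j$. If $z$ has value $\tau$, put $S_z:\equiv T_\tau$. If $F$ has value $\tau$, put $X_F:\equiv\an{\code\tau}$. Then \eqref{types} holds, so $t$ has a completion.

Suppose instead that $t$ has a completion. Its annotations need not be codes, so we define a decoding of all annotated expressions into terms built from variables and $g$:
\begin{gather*}
\dec(x)=x,\qquad \dec(a=_Ab)=\dec(a),\qquad \dec(\Pi(A,[x]B))=g\big(\dec(A),\dec(B)[0/x]\big),\\
\dec(\app(A,[x]B,f,a))=\dec(a),\qquad \dec(\lambda(A,[x]B,[x]s))=\dec(A),
\end{gather*}
and $\dec(e)=0$ in all other cases. By induction on $e$, we have $\dec(e[s/x])=\dec(e)[\dec(s)/x]$ for every variable $x$ other than $0$. Also $\dec(\an s)=\dec(s)$, $\dec(\bx(S))=\dec(S)$ and $\dec(S\to S')=g(\dec(S),\dec(S'))$. Applying $\dec$ to \eqref{types} therefore shows that $z:=\dec(S_z)$ and $F:=\dec(X_F)$ satisfy every $E_i$. Replacing all variables other than $0$, $1$ and the $x_j$ by $0$ gives a solution.

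The last statement of the theorem follows because neither $t$ nor $\Gamma_3$ has a place for a motive.
\end{proof}

Theorems \ref{church}, \ref{nphard}, \ref{nexphard}, \ref{upper} and~\ref{curry} together prove Theorem~\ref{main}.

\section{Directions for future research}\label{sec:future}

Our results suggest Church style with motives as the format for a kernel based on objective type theory. It keeps the quadratic bound, and neither of its two kinds of annotation can be dropped altogether. We do not know whether it can be checked in subquadratic time. We also do not know whether the quadratic bound survives erasing the endpoints $a,b$ of $\idrec$, which we used to keep the shared types of linear size.

We have treated only $\Pi$-types and identity types. The upper bounds use that substitution cannot change the outermost constructor of a type, so universes in the style of Russell would need a new argument. Eliminators with several branches, such as the one for the natural numbers, constrain their motives by several equations at once, and it would be interesting to know whether Lemma~\ref{lift} extends to them.

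Finally, our lower bounds concern a checker which has to complete exactly the term it is given, whenever that is possible. They do not rule out an incomplete procedure which finds most motives and asks for the others. The reductions depend on eliminators occurring inside types, and one would like a useful restriction on such occurrences under which motives can be found in polynomial time.

\appendix

\section{The rules}

These are the rules of \cite{BB}, together with the formation rule for $o$.

\paragraph{Contexts, variables and the base type.}
\begin{gather*}
\frac{}{\vdash[\,]\ \Ctxt}\qquad
\frac{\vdash\Gamma\ \Ctxt\quad\Gamma\vdash A\in\Type\quad x\text{ fresh}}{\vdash[\Gamma,x\in A]\ \Ctxt}\\[2ex]
\frac{\vdash[\Gamma,x\in A,\Delta]\ \Ctxt}{\Gamma,x\in A,\Delta\vdash x\in A}\qquad
\frac{\vdash\Gamma\ \Ctxt}{\Gamma\vdash o\in\Type}
\end{gather*}

\paragraph{$\Pi$-types.}
\begin{gather*}
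\frac{\Gamma\vdash A\in\Type\quad\Gamma,x\in A\vdash B\in\Type}{\Gamma\vdash\Pi(A,[x]B)\in\Type}\qquad
\frac{\Gamma,x\in A\vdash t\in B}{\Gamma\vdash\lambda(A,[x]B,[x]t)\in\Pi(A,[x]B)}\\[2ex]
\frac{\Gamma\vdash f\in\Pi(A,[x]B)\quad\Gamma\vdash a\in A}{\Gamma\vdash\app(A,[x]B,f,a)\in B[a/x]}\\[2ex]
\frac{\Gamma,x\in A\vdash t\in B\quad\Gamma\vdash a\in A}{\Gamma\vdash\betaconv(A,[x]B,a,[x]t)\in\app(A,[x]B,\lambda(A,[x]B,[x]t),a)=_{B[a/x]}t[a/x]}
\end{gather*}

\paragraph{Identity types.} The notations $\Gamma^A$ and $\delta$ are those of Section~\ref{sec:syntax}, and $r$ abbreviates $\refl(A,a)$.
\begin{gather*}
\frac{\Gamma\vdash a\in A\quad\Gamma\vdash b\in A}{\Gamma\vdash a=_Ab\in\Type}\qquad
\frac{\Gamma\vdash a\in A}{\Gamma\vdash\refl(A,a)\in a=_Aa}\\[2ex]
\frac{\Gamma^A\vdash P\in\Type\quad\Gamma\vdash p\in a=_Ab\quad\Gamma,x\in A\vdash d\in P\delta}{\Gamma\vdash\idrec(A,[x,y,u]P,a,b,p,[x]d)\in P[a,b,p/x,y,u]}\\[2ex]
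\frac{\Gamma^A\vdash P\in\Type\quad\Gamma\vdash a\in A\quad\Gamma,x\in A\vdash d\in P\delta}{\Gamma\vdash\idconv(A,[x,y,u]P,a,[x]d)\in\idrec(A,[x,y,u]P,a,a,r,[x]d)=_{P[a,a,r/x,y,u]}d[a/x]}
\end{gather*}

\end{document}
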